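# Level-homogeneous balanced-tree stick-breaking yields power laws but no Gibbs-type prior with positive discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horiguchi, Chan and Ma (2022) generate mixture weights by stick-breaking on a balanced binary tree, and ask whether the construction extends to infinite depth, Gibbs-type priors and completely random measures. We establish limits on such an extension when the levels are independent and the law of a split depends only on its level. No such tree has the partition law of a Gibbs-type prior with discount $\alpha\in(0,1)$, or of a normalized homogeneous completely random measure whose Lévy density is stable-like at zero. For conditionally independent splits, this remains true under any hyperprior on the level distributions.

Power laws are nevertheless possible, and for trees without a hyperprior we find their exact cost. If the expected number of clusters among $n$ observations is at least of order $n^\alpha$, then the probability $p_n$ of a single cluster satisfies
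$$\limsup_{n\to\infty}\frac{\log n}{n^{\alpha}}\log\frac1{p_n}\ge\frac{\Gamma(1-\alpha)}{\alpha}.$$
An explicit tree attains equality. The bound passes to limits, so these trees cannot even approximate a Pitman–Yor or normalized generalized gamma partition with positive discount, whatever their depth.

*Keywords:* Bayesian nonparametrics, exchangeable partition, Pitman–Yor process, power law, tail-free process.

## 1 Introduction

A prior on mixture weights determines how observations are clustered. Under the Dirichlet process the number of clusters grows logarithmically with the sample size. When polynomial growth is wanted, the standard choices are the Pitman–Yor process, the normalized generalized gamma process and other Gibbs-type priors with positive discount (Gnedin and Pitman, 2006). In ordinary stick-breaking, passing from Dirichlet to Pitman–Yor is easy: the $k$th break is given the law $\mathrm{Beta}(1-\alpha,\theta+k\alpha)$.

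Horiguchi, Chan and Ma (2022) identify ordinary stick-breaking with a lopsided binary tree. They give theoretical and empirical evidence that a balanced tree, in which every piece is broken again, behaves better in covariate-dependent mixtures. Their tree has finite depth and identically distributed splits. For infinite depth they suggest making the splits more extreme from level to level. They list as future work an extension to Gibbs-type structure and a connection with completely random measures.

Can level-dependent splits do on the balanced tree what they do on the lopsided one? They do give the Dirichlet process. We show that they give no Gibbs-type prior with positive discount, however the level distributions are chosen.

Section 3 treats exact representation. We continue the sum of the $s$th powers of the weights analytically past its pole at $s=\alpha$. On a balanced tree the continuation has a fixed sign just below the pole, whereas under a Gibbs-type prior it can take the opposite sign. For independent splits we prove more: a sufficiently regular power law forces the deep splits to be almost deterministic, which produces near-coincidences among ratios of weights. This is an almost sure property, so no hyperprior can remove it.

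Section 4 treats approximation. We prove a finite-sample inequality between the expected number of clusters and the probability of a single cluster, valid at every depth. It yields the lower bound in the abstract, and a construction shows that the constant is optimal. For many Pitman–Yor processes, three observations already reveal the obstruction.

We close the introduction with related work. On the lopsided tree, Pitman (1996) characterized the independent stick-breaking laws that are invariant under size-biased permutation. Favaro et al. (2016) and Gil-Leyva et al. (2026) study dependent breaks. Pitman (1999) obtains Pitman–Yor laws by fragmenting every block, and Ho, James and Lau (2022) study this operation for Gibbs partitions, but there each block breaks into infinitely many pieces at once. Berestycki and Pitman (2007) consider Gibbs partitions produced by splitting one block at a time. McCullagh, Pitman and Winkel (2008) impose the Gibbs form on the whole genealogical tree. Bertoin (2008) studies occupancy in cascades with identically distributed splits, and Gnedin and Yakubovich (2006) obtain power laws by freezing some pieces at each step. We know of no earlier result that excludes Gibbs-type partitions for level-dependent binary splits, or that gives the trade-off in Section 4.

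Several of our tools are borrowed. The tagged path is standard in fragmentation theory (Bertoin, 2006), and additive martingales with a complex parameter were developed by Biggins (1992). We combine the Borel–Carathéodory and three-circles theorems as in Littlewood's deduction of the Lindelöf hypothesis from the Riemann hypothesis (Titchmarsh, 1986, §14.2). The extremal tree imitates Cramér's (1936) random model of the primes.

## 2 Balanced trees from a partition perspective

### 2.1 Level-homogeneous trees

Nodes are finite binary strings $\varepsilon$, and the level of a node is its length $|\varepsilon|$. Given splitting variables $V_\varepsilon\in[0,1]$, set
$$W_\emptyset=1,\qquad W_{\varepsilon0}=W_\varepsilon V_\varepsilon,\qquad W_{\varepsilon1}=W_\varepsilon(1-V_\varepsilon).$$
These masses define a random probability measure $\mu$ on the infinite paths. Observations draw paths independently from $\mu$, and two observations share a cluster when their paths coincide.

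**Definition 1.** The tree is *level-homogeneous* if the vectors $(V_\varepsilon:|\varepsilon|=l)$, $l\ge0$, are independent and $V_\varepsilon\sim F_{|\varepsilon|}$ for some distributions $F_0,F_1,\ldots$ on $[0,1]$. It is *independent level-homogeneous* if, in addition, all the $V_\varepsilon$ are independent. It is *hierarchical* if it is independent level-homogeneous conditionally on a random sequence $(F_l)$.

The first notion allows arbitrary dependence within a level. Finite depth corresponds to $F_l=\delta_0$ for all large $l$. At any fixed covariate value, the balanced logit-normal model of Horiguchi, Chan and Ma (2022) is independent level-homogeneous. A prior on its depth or its hyperparameters makes it hierarchical.

Let $P_1\ge P_2\ge\cdots$ be the masses of the atoms of $\mu$. Their law and the law of the partition determine each other (Kingman, 1978). For any such sequence, let $K_n$ be the number of clusters among $n$ observations, and put
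$$p_n=\Pr(K_n=1),\qquad N(x)=\#\{i:P_i>x\},\qquad Z(s)=\sum_iP_i^s.$$

**Example 1.** The Dirichlet process on paths, with concentration $\theta$ and fair-coin base measure, has independent splits with $F_l=\mathrm{Beta}(\theta2^{-l-1},\theta2^{-l-1})$ (Ferguson, 1974). Thus every Pitman–Yor partition with discount zero comes from an independent level-homogeneous tree.

### 2.2 Priors with a power law

Fix $\alpha\in(0,1)$. Consider Poisson points on $(0,\infty)$ with Lévy density $\rho$ and finite sum $T$, and divide them by $T$ to obtain weights. We study two classes.

**(G) Gibbs-type priors with discount $\alpha$.** Take $\rho(z)=\alpha z^{-1-\alpha}/\Gamma(1-\alpha)$. Then $T$ has the stable density $f$ with Laplace transform $e^{-\lambda^\alpha}$. Condition on $T=t$, and mix over $t$ with an arbitrary distribution $\gamma$ on $(0,\infty)$. These are exactly the Gibbs partitions of type $\alpha$ with infinitely many clusters whose frequencies sum to one (Gnedin and Pitman, 2006). The Pitman–Yor process has $\gamma(dt)\propto t^{-\theta}f(t)\,dt$, and the normalized generalized gamma process has $\gamma(dt)\propto e^{-bt}f(t)\,dt$.

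**(C) Normalized homogeneous completely random measures with stable-like Lévy density.** There is no conditioning, and $\rho$ is any Lévy density such that, for some $d>0$ and $\beta_0<\alpha$,
$$\int_z^\infty\rho(x)\,dx=dz^{-\alpha}+O(z^{-\beta_0})\qquad(z\to0).$$

## 3 Impact of the balanced tree on exact representation

Both classes have a power law with a remainder of smaller polynomial order, in the following sense.

**Definition 2.** Random weights with $\sum_iP_i=1$ have a *regular power law* of index $\alpha\in(0,1)$ if there are constants $\beta\in(0,\alpha)$, $\kappa\ge0$ and a random variable $D\in(0,\infty)$ such that
$$E\{\Delta^2(1+D)^{-\kappa}\}<\infty,\qquad\text{where}\quad \Delta=\int_0^1|N(x)-Dx^{-\alpha}|\,x^{\beta-1}dx.$$

For such weights the series $Z(s)$ converges for $\Re s>\alpha$. It has the meromorphic continuation
$$Z(s)=\frac{sD}{s-\alpha}+s\int_0^1\{N(x)-Dx^{-\alpha}\}x^{s-1}dx,\qquad\Re s>\beta.\tag{1}$$
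In particular $(s-\alpha)Z(s)\to\alpha D$ as $s\downarrow\alpha$, so $D$ and $\Delta$ are functions of the weights.

**Theorem 1.** *Suppose the weights of a level-homogeneous tree have a regular power law of index $\alpha$.*

*(a) There is $\delta>0$ such that, for each $s\in(\alpha-\delta,\alpha)$, the continuation (1) satisfies $Z(s)\le0$ almost surely.*

*(b) If the tree is independent level-homogeneous, then almost surely there are $i\ne j$ such that*
$$\left|\frac{P_k}{P_{k'}}-\frac{P_i}{P_j}\right|\le P_k^2\quad\text{for infinitely many pairs }(k,k').\tag{2}$$

**Example 2.** Split every node of level $l$ at $1/(1+\pi_l^{1/\alpha})$, where $\pi_0<\pi_1<\cdots$ are the primes. The weights are proportional to $k^{-1/\alpha}$, with $k$ running over the squarefree integers. There are $6x/\pi^2+O(\sqrt x)$ such integers up to $x$, so the power law is regular. For $\alpha/2<s<\alpha$, the value $Z(s)$ is a positive multiple of $\zeta(s/\alpha)/\zeta(2s/\alpha)$ and is negative. Ratios of weights repeat exactly.

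Theorem 1 says that these two features of Example 2 are forced by the tree. The priors of Section 2.2 have neither.

**Theorem 2.** *No level-homogeneous tree, and no hierarchical tree, has the partition law of a prior in class (G) or (C).*

There is no condition on the mixing distribution $\gamma$ or on the hyperprior. By Example 1, a Pitman–Yor partition with discount $\alpha\in[0,1)$ has either kind of representation if and only if $\alpha=0$.

Homogeneity within levels cannot be dropped. With node-dependent laws, degenerate splits embed the lopsided tree in the balanced one.

## 4 Impact of the balanced tree on the number of clusters

### 4.1 A finite-sample inequality

Theorem 2 leaves open whether deep trees could come arbitrarily close to these priors. Call an exchangeable partition a *tree limit* if, for every $n$, its law on $\{1,\ldots,n\}$ is a limit of laws induced by level-homogeneous trees of finite or infinite depth.

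For $s\in(0,1)$ let $a_k=\prod_{j=1}^k(1-s/j)$, with $a_0=1$. Define probability weights on $\{1,\ldots,n\}$ by
$$q_{k,n}=a_{k-1}-a_k\quad(k<n),\qquad q_{n,n}=a_{n-1}.$$

**Theorem 3.** *For every tree limit, every $n\ge1$ and every $s\in(0,1)$,*
$$\log\sum_{k=1}^nq_{k,n}\,E(K_k)\le\sum_{k=1}^nq_{k,n}\log\frac1{p_k}.\tag{3}$$
*Every tree limit also satisfies $p_3^2\le p_2^3$.*

**Example 3.** For the Pitman–Yor process,
$$p_2=\frac{1-\alpha}{1+\theta},\qquad p_3=p_2\,\frac{2-\alpha}{2+\theta}.$$
These violate $p_3^2\le p_2^3$ exactly when $\theta<\alpha/(1-\alpha)$. For $\alpha=1/2$ and $\theta=0$ we have $(p_2,p_3)=(0.5,0.375)$. Since $0.365^2>0.51^3$, every level-homogeneous tree misses the partition law of three observations by more than $0.01$ in total variation.

### 4.2 The exact cost of a power law

Inequality (3) says that a tree can have many clusters only if a single cluster is very unlikely. The next theorem gives the sharp rate and constant.

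**Theorem 4.** *Let $\alpha\in(0,1)$.*

*(a) Every tree limit with $\liminf_n n^{-\alpha}E(K_n)>0$ satisfies*
$$\limsup_{n\to\infty}\frac{\log n}{n^\alpha}\log\frac1{p_n}\ge\frac{\Gamma(1-\alpha)}{\alpha}.\tag{4}$$

*(b) Consider the independent level-homogeneous tree with*
$$F_l=\Big(1-\frac1{\log j}-2^{-j}\Big)\delta_0+\frac1{\log j}\,\delta_{j^{-1/\alpha}}+2^{-j}\,\mathrm{Unif}[0,1],\qquad j=l+10.\tag{5}$$
*Its measure $\mu$ is almost surely discrete, $n^{-\alpha}E(K_n)$ has a positive finite limit, and $n^{-\alpha}K_n$ converges in probability to a random variable in $(0,\infty)$. Moreover,*
$$\log\frac1{p_n}\sim\frac{\Gamma(1-\alpha)}{\alpha}\,\frac{n^\alpha}{\log n}.$$

The uniform component in (5) serves only to give the splits full support, as Horiguchi, Chan and Ma (2022) require. This tree has the same order of cluster growth as the Pitman–Yor process. For that process, however, $p_n$ is of order $n^{-\theta-\alpha}$, which is far too large for (4).

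**Corollary 4.1.** *Take a prior in class (G) whose mixing distribution satisfies*
$$\gamma[t,\infty)\ge\exp\{-e^{o(t^\alpha)}\}\qquad(t\to\infty).\tag{6}$$
*There are $n$ and $\eta>0$ such that its partition law on $\{1,\ldots,n\}$ is at total variation distance at least $\eta$ from that of every level-homogeneous tree. This applies to all Pitman–Yor and normalized generalized gamma processes with positive discount.*

## 5 Discussion

A covariate-dependent balanced-tree model that is level-homogeneous at each covariate value can have Dirichlet marginals, and it can have power-law cluster growth. It cannot have Pitman–Yor marginals with positive discount, and increasing its depth cannot make the discrepancy vanish. With conditionally independent splits, an exact representation requires nodes of the same level to be treated differently.

Some questions remain. For hierarchical trees, and for mixing distributions that fail (6), we exclude exact representation but do not settle approximation in general. We also do not classify the representable Gibbs-type priors with discount $\alpha\le0$, and we do not treat priors on unbalanced topologies.

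## References

Berestycki, N. and J. Pitman (2007). Gibbs distributions for random partitions generated by a fragmentation process. *J. Stat. Phys.* 127, 381–418.

Bertoin, J. (2006). *Random Fragmentation and Coagulation Processes*. Cambridge University Press.

Bertoin, J. (2008). Asymptotic regimes for the occupancy scheme of multiplicative cascades. *Stochastic Process. Appl.* 118, 1586–1605.

Biggins, J. D. (1992). Uniform convergence of martingales in the branching random walk. *Ann. Probab.* 20, 137–151.

Cramér, H. (1936). On the order of magnitude of the difference between consecutive prime numbers. *Acta Arith.* 2, 23–46.

Favaro, S., A. Lijoi, C. Nava, B. Nipoti, I. Prünster and Y. W. Teh (2016). On the stick-breaking representation for homogeneous NRMIs. *Bayesian Anal.* 11, 697–724.

Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* 2, 615–629.

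Gil-Leyva, M. F., A. Lijoi, R. H. Mena and I. Prünster (2026). Markov stick-breaking processes. arXiv:2601.16561.

Gnedin, A. and J. Pitman (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138, 5674–5685.

Gnedin, A. and Y. Yakubovich (2006). Recursive partition structures. *Ann. Probab.* 34, 2203–2218.

Ho, M. W., L. F. James and J. W. Lau (2022). Inverse clustering of Gibbs partitions via independent fragmentation and dual dependent coagulation operators. arXiv:2211.11223.

Horiguchi, A., C. Chan and L. Ma (2022). A tree perspective on stick-breaking models in covariate-dependent mixtures. arXiv:2208.02806.

Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Ann. Probab.* 3, 697–707.

Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* 18, 374–380.

Korevaar, J. (2004). *Tauberian Theory*. Springer.

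McCullagh, P., J. Pitman and M. Winkel (2008). Gibbs fragmentation trees. *Bernoulli* 14, 988–1002.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Adv. Appl. Probab.* 28, 525–539.

Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.* 27, 1870–1902.

Pitman, J. (2003). Poisson–Kingman partitions. *IMS Lecture Notes Monogr. Ser.* 40, 1–34.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press.

---

# SUPPLEMENTARY MATERIAL

## 6 Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### 6.1 Preliminaries

Consider a level-homogeneous tree. Let $U_\varepsilon=\min(V_\varepsilon,1-V_\varepsilon)$, let $U_l$ have the common law of these variables at level $l$, and put $u_l=EU_l$. Let $\mathcal F_l=\sigma(V_\varepsilon:|\varepsilon|<l)$. For $\Re s>0$, with $0^s=0$, define
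$$g_s(u)=u^s+(1-u)^s,\qquad\varphi_l(s)=Eg_s(U_l),$$
$$Z_l(s)=\sum_{|\varepsilon|=l}W_\varepsilon^s,\qquad m_l(s)=EZ_l(s)=\prod_{k<l}\varphi_k(s).$$
For $0\le u\le1/2$ we have
$$|g_s(u)-1|\le u^{\Re s}+2|s|u,\qquad (1-2^{s-1})u^s\le g_s(u)-1\le u^s,\tag{7}$$
the second pair of bounds holding for real $s\in(0,1)$.

*The tagged path.* Let $\widetilde V_l$ be the fraction of mass passed to the child that the first observation chooses at level $l$. These fractions are independent. Each is obtained by drawing $V\sim F_l$ and selecting $V$ with probability $V$, or $1-V$ otherwise. The mass of the chosen path is $\widetilde P=\prod_l\widetilde V_l$. Hence, for $k\ge1$,
$$p_k=\prod_l\varphi_l(k),\qquad E(K_{k+1})-E(K_k)=E(1-\widetilde P)^k.\tag{8}$$
Since $E(1-\widetilde V_l)\le2u_l$, the condition $\sum_lu_l<\infty$ gives $\widetilde P>0$ almost surely. In that case $\mu$ is almost surely discrete.

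*Power sums.* Let $0<s<1$ and suppose $\mu$ is discrete. Then $Z_l(s)\uparrow Z(s)$. Indeed, subadditivity gives $Z_l(s)\le Z_{l+1}(s)\le Z(s)$, and any finite set of atoms is eventually separated.

The variable $R_l=Z_{l+1}(s)/Z_l(s)-1$ is a convex combination of the variables $g_s(U_\varepsilon)-1$, $|\varepsilon|=l$, with $\mathcal F_l$-measurable coefficients. By (7) and Jensen's inequality,
$$0\le R_l\le1,\qquad E(R_l\mid\mathcal F_l)=\varphi_l(s)-1,\qquad E(R_l^2\mid\mathcal F_l)\le EU_l^{2s}.$$
With $\xi_l=(1+R_l)/\varphi_l(s)-1\in[-1/2,1]$, it follows that
$$\frac{Z_l(s)}{m_l(s)}=\prod_{k<l}(1+\xi_k),\qquad E(\xi_l\mid\mathcal F_l)=0,\qquad E(\xi_l^2\mid\mathcal F_l)\le EU_l^{2s}.\tag{9}$$
Nothing so far uses independence within a level.

### 6.2 Proof of Theorem 1

Put $Y(s)=(s-\alpha)Z(s)$. By (1), $Y$ is analytic on $\Re s>\beta$ and $Y(\alpha)=\alpha D$.

**Lemma 1.** *Under the hypothesis of Theorem 1, $\sum_lEU_l^s<\infty$ for all $s>\alpha$, and $E(D+\Delta)<\infty$. The function $y(s)=EY(s)$ is analytic on $\Re s>\beta$, satisfies $y(\alpha)>0$, and*
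$$m_l(s)\,E\{Y(s)\mid\mathcal F_l\}=y(s)Z_l(s)\qquad(\Re s>\beta).\tag{10}$$

*Proof.* Let $\alpha<s<1$. Since $Z(s)=\prod_l(1+R_l)$ is finite, so is $\sum_lR_l$. For bounded nonnegative adapted variables, the sum and the sum of the successive conditional means converge together almost surely, by Lévy's extension of the Borel–Cantelli lemma. Thus $\sum_l\{\varphi_l(s)-1\}<\infty$, and (7) gives the first claim. By monotone convergence, $EZ(s)$ equals $m(s):=\prod_l\varphi_l(s)<\infty$.

For an integer $r\ge2$ and $\xi\in[-1/2,1]$ we have $(1+\xi)^r\le1+r\xi+C_r\xi^2$. By (9) and Fatou's lemma,
$$\sup_{\alpha<s<1}E\{Z(s)/m(s)\}^r\le\exp\Big(C_r\sum_lEU_l^{2\alpha}\Big)<\infty.$$
The Paley–Zygmund inequality now gives $\Pr\{Z(s)\ge m(s)/2\}\ge c$ uniformly in $s$. Since $(s-\alpha)Z(s)$ converges to the finite variable $\alpha D$, the quantity $(s-\alpha)m(s)$ stays bounded as $s\downarrow\alpha$. Fatou's lemma then shows that $D$ has moments of all orders. By Cauchy–Schwarz,
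$$(E\Delta)^2\le E\{\Delta^2(1+D)^{-\kappa}\}\,E(1+D)^\kappa<\infty.$$

By (1), $|Y(s)|\le C(D+\Delta)$ on compact subsets of $\Re s>\beta$. Hence $y$ is analytic there, and $y(\alpha)=\alpha ED>0$.

For $s\in(\alpha,1)$, monotone convergence gives $E\{Z(s)\mid\mathcal F_l\}=Z_l(s)\prod_{k\ge l}\varphi_k(s)$, which is (10). After multiplication by a bounded $\mathcal F_l$-measurable variable and integration, both sides of (10) are analytic in $s$. The identity therefore extends to $\Re s>\beta$. ∎

**Proof of part (a).** For real $s$ close to $\alpha$, the quantities $y(s)$, $m_l(s)$ and $Z_l(s)$ are positive. By (10), $E\{Y(s)\mid\mathcal F_l\}\ge0$ for all $l$. The variable $Y(s)$ is integrable and measurable with respect to $\bigvee_l\mathcal F_l$, so martingale convergence gives $Y(s)\ge0$. For $s<\alpha$ this says $Z(s)\le0$. ∎

**Proof of part (b).** Put
$$\tau_L=\sum_{l\ge L}u_l,\qquad v_L=\sum_{l\ge L}\operatorname{Var}(U_l).$$
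By Lemma 1, $\tau_L\to0$. Each $\tau_L$ is positive because there are infinitely many atoms. Steps 1 and 2 show that $v_L$ is smaller than every power of $\tau_L$, and Step 3 deduces (2). Constants do not depend on $L$ or $l$.

*Step 1: a covariance bound.* Choose $\delta>0$ so that the disc $\mathbb D=\{|s-\alpha|\le10\delta\}$ lies in $\beta<\Re s<1$ and contains no zero of $y$ or of any $\varphi_l$. This is possible because $y(\alpha)>0$, $\varphi_l(\alpha)\ge1$, and $\varphi_l\to1$ uniformly near $\alpha$ by (7). For $s\in\mathbb D$ define
$$\chi_l(s)=E\{g_s(U_l)(U_l-u_l)\},\qquad X_l(s)=\sum_{|\varepsilon|=l}W_\varepsilon^{2-s}(U_\varepsilon-u_l).$$
By (10) at level $l+1$ and independence within level $l$,
$$\frac{E\{Y(s)X_l(s)\}}{y(s)}=\frac{E\{Z_{l+1}(s)X_l(s)\}}{m_{l+1}(s)}=\frac{m_l(2)\chi_l(s)}{m_{l+1}(s)}.\tag{11}$$

Let $r=2-\alpha-10\delta>1$. For $u\le1/2$ we have $1-g_r(u)\ge(1-2^{1-r})u$, and therefore
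$$|X_l(s)|\le C\{Z_l(r)-Z_{l+1}(r)\}+u_l.$$
The differences telescope, so $\sum_l|X_l(s)|$ is bounded by a deterministic constant. Also $m_l(2)\ge p_2>0$ and $|\chi_l(s)|\le4u_l$. Summing the absolute values in (11) gives
$$\sum_l|\chi_l(s)|\Big(1+\frac1{|m_{l+1}(s)|}\Big)\le C\qquad(s\in\mathbb D).\tag{12}$$

The function $g_\alpha$ is concave and strictly increasing on $[0,1/2]$. When $u_l\le1/4$, its chord slope between $u_l$ and any other point of $[0,1/2]$ is at least its chord slope between $1/4$ and $1/2$. Thus, for all large $l$,
$$\chi_l(\alpha)=E[\{g_\alpha(U_l)-g_\alpha(u_l)\}(U_l-u_l)]\ge c\operatorname{Var}(U_l).\tag{13}$$

*Step 2: deep splits are almost deterministic.* Fix a large $L$ with $v_L>0$, and write $\langle\cdot\rangle$ for the average over $\partial\mathbb D$. By (12) and (13), some $l\ge L$ has $\chi_l(\alpha)>0$ and
$$\big\langle|\chi_l|(1+|m_{l+1}|^{-1})\big\rangle\le(C/v_L)\,\chi_l(\alpha).$$
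Subharmonicity gives $\langle\log|\chi_l|\rangle\ge\log\chi_l(\alpha)$. Together with concavity of the logarithm, this yields
$$\big\langle\log(1+|m_{l+1}|^{-1})\big\rangle\le\Lambda:=\log(C/v_L).$$
We enlarge $C$ so that $\Lambda\ge1$.

Let $h$ be the analytic logarithm of $m_{l+1}$ on $\mathbb D$ that is real on the real axis. The Poisson formula gives $-\Re h\le3\Lambda$ on $|s-\alpha|\le5\delta$. This disc contains the disc of radius $4\delta$ about $s_0=\alpha+\delta$, and $0\le h(s_0)\le\log m(s_0)$. The Borel–Carathéodory theorem, applied to $-h$, gives $|h|\le C\Lambda$ on $|s-s_0|\le3\delta$. Cauchy's estimate then gives $|h'|\le C\Lambda$ on $|s-s_0|\le2\delta$. Consequently
$$H(s)=1+(s-\alpha)\Big\{h'(s)-\frac{y'(s)}{y(s)}\Big\}$$
is analytic and bounded by $C\Lambda$ on $|s-s_0|\le2\delta$, and $H(\alpha)=1$.

For $\Re s>\alpha$ we have $y(s)=(s-\alpha)\prod_k\varphi_k(s)$. On that part of $\mathbb D$,
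$$H(s)=-(s-\alpha)\sum_{k>l}\frac{\varphi_k'(s)}{\varphi_k(s)}.$$
On $|s-s_0|\le\delta/2$, use (7) and Hölder's inequality between the exponents $\alpha+\delta/4$ and $1$. For some $b>0$ this gives
$$\sum_{k\ge L}|\varphi_k(s)-1|\le C\sum_{k\ge L}EU_k^{\alpha+\delta/2}\le C\tau_L^b.$$
By Cauchy's estimate, $|H|\le C\tau_L^b$ on $|s-s_0|\le\delta/4$.

Apply the three-circles theorem about $s_0$ with radii $\delta/4$, $\delta$ and $2\delta$. The middle circle passes through $\alpha$, so $1\le C\tau_L^{b/3}\Lambda^{2/3}$. Therefore, for all large $L$,
$$v_L\le C\exp(-c\,\tau_L^{-b/2}).\tag{14}$$
This bound is trivial when $v_L=0$.

*Step 3: ratios of weights nearly repeat.* Hölder's inequality between the exponents $\alpha+\delta$ and $2$ gives a constant $B>1$ with
$$c\,\tau_L^B\le\sum_{l\ge L}EU_l^2\le v_L+\tau_L\max_{l\ge L}u_l.$$
By (14), for every large $L$ there is $k\ge L$ with $u_k\ge\tau_L^B$ and $v_k\le v_L\le\tau_L^{8B}$. Hence infinitely many $k$ satisfy
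$$u_k>0,\qquad v_k\le u_k^8.\tag{15}$$
From now on $k\to\infty$ through these indices.

The *heavy path* from a node always takes the child that receives the fraction $1-U_\varepsilon$, with ties resolved to the left. Fix two distinct nodes at a level $l_0$. Condition on $\mathcal F_{l_0}$, on the event that both nodes have positive mass. Their heavy paths have positive masses $A$ and $A'$ almost surely, since $\sum_lu_l<\infty$.

Let $A_k$ be the mass of the path that follows the first heavy path to level $k$, takes the other child, and is heavy thereafter. Define $A_k'$ in the same way from the second node. Then
$$\frac{A_k}{A}=U_k^{(1)}\,\frac{\prod_{j>k}(1-U_j^{(2)})}{\prod_{j\ge k}(1-U_j^{(1)})},$$
where $U_j^{(1)}$ and $U_j^{(2)}$ are the variables met on the paths of mass $A$ and $A_k$. Along each path they are independent, with the laws of the $U_j$.

By (15) and Chebyshev's inequality, $U_k^{(1)}/u_k=1+O_P(u_k^3)$. The function $\log(1-u)$ is $2$-Lipschitz on $[0,1/2]$, so the logarithm of each product has variance at most $4v_k\le4u_k^8$. With the deterministic number $d_k=u_k\exp\{-E\log(1-U_k)\}\in[u_k,2u_k]$, we obtain
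$$\frac{A_k}{A}=d_k\{1+O_P(u_k^3)\},\qquad\frac{A_k'}{A'}=d_k\{1+O_P(u_k^3)\}.$$
Thus $A_k$ and $A_k'$ are positive with probability tending to one, and both $A_k$ and $A_k^{-2}|A_k/A_k'-A/A'|$ tend to zero in probability. Passing to an almost surely convergent subsequence proves (2) with $(P_i,P_j)=(A,A')$. Almost surely some level has two nodes of positive mass, which completes the proof. ∎

### 6.3 Proof of Theorem 2

We use two facts about class (G), both conditional on $T=t$ (Pitman, 2003, Lemmas 1, 2 and 5 and Proposition 7). Put
$$D=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad\lambda(w)=\alpha Dw^{-1-\alpha},\qquad r(w)=\frac{f(t(1-w))}{f(t)}.$$
First, the $k$th factorial moment measure of the weights has density
$$r(w_1+\cdots+w_k)\prod_{j=1}^k\lambda(w_j)\qquad(w_1+\cdots+w_k<1).\tag{16}$$
Second, the first $k$ size-biased weights $\widetilde P_1,\ldots,\widetilde P_k$ have a positive density on the open simplex. Given these, the remaining weights, renormalized, have the law of the same model conditioned on $T=t(1-\sum_j\widetilde P_j)$.

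**Lemma 2.** *For every prior in class (G) or (C):*

*(i) the weights have a regular power law of index $\alpha$;*

*(ii) $\Pr\{Z(s)>0\}>0$ for every $s<\alpha$ sufficiently close to $\alpha$;*

*(iii) almost surely, (2) fails for all $i\ne j$.*

*Proof of (i), class (G).* We first show that $r$ is Lipschitz on $[0,1/2]$ with constant $\ell=C(1+D)^{1/(1-\alpha)}$, where $C$ does not depend on $t$.

Let $b=\alpha/(1-\alpha)$. By Kanter (1975), when $T$ has density $f$, the variable $T^{-b}$ is a scale mixture of exponentials. Its density $\psi$ is therefore decreasing and log-convex. We have $f(t)=bt^{-b-1}\psi(t^{-b})$, and $f(t)\sim ct^{-1-\alpha}$ at infinity. Hence $\psi(z)\sim cz^{-\alpha}$ at zero.

For $z\le1$, convexity gives $z|\psi'(z)|\le2\psi(z/2)\le C\psi(z)$. For $z\ge1$, log-convexity gives $|\psi'(z)|\le C\psi(z)$. So $z|\psi'(z)|\le C(1+z)\psi(z)$ for all $z>0$. With $z=t^{-b}$,
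$$r(w)=(1-w)^{-b-1}\,\frac{\psi(z(1-w)^{-b})}{\psi(z)}.$$
Differentiating and using monotonicity of $\psi$ gives $|r'(w)|\le C(1+z)$ on $[0,1/2]$, as claimed.

For $x<1/4$ let $X=N(x)-N(1/4)$ and $\nu=\int_x^{1/4}\lambda=D(x^{-\alpha}-4^\alpha)$. By (16), with all integrals over $(x,1/4]$,
$$E\{(X-\nu)^2\mid T=t\}=\int r\lambda+\iint\{r(w+w')-r(w)-r(w')+1\}\lambda(w)\lambda(w')\,dw\,dw'.$$
Since $r(0)=1$, the expression in braces is at most $2\ell w$ in absolute value. The right side is therefore at most
$$(1+\ell)Dx^{-\alpha}+\frac{2\alpha\ell}{1-\alpha}D^2x^{-\alpha}.$$
As $N(1/4)\le3$, we conclude that for all $x\in(0,1)$,
$$E[\{N(x)-Dx^{-\alpha}\}^2\mid T=t]\le C(1+D)^\kappa x^{-\alpha},\qquad\kappa=2+\frac1{1-\alpha}.$$
For any $\beta\in(\alpha/2,\alpha)$, Minkowski's inequality gives
$$E(\Delta^2\mid T=t)\le C(1+D)^\kappa.\tag{17}$$
Divide by $(1+D)^\kappa$ and integrate against $\gamma$.

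*Proof of (i), class (C).* Let $Q(z)$ count the Poisson points above $z$, and put $D=dT^{-\alpha}$. Choose $\beta$ strictly between $\max(\alpha/2,\beta_0)$ and $\alpha$. Since $N(x)=Q(xT)$,
$$\Delta\le T^{-\beta}\int_0^1|Q(z)-dz^{-\alpha}|z^{\beta-1}dz+\frac{Q(1)+d}{\beta}.$$
The $L^4$ norm of $Q(z)-dz^{-\alpha}$ is $O(z^{-\alpha/2}+z^{-\beta_0})$, so the integral is in $L^4$. Also $Ee^{-xT}\le e^{-cx^\alpha}$ for large $x$, so $T$ has all negative moments. Hence $E\Delta^2<\infty$.

*Proof of (ii).* Fix $s\in(\beta,\alpha)$. In class (G), condition on $T=t$. Uniqueness of analytic continuation gives
$$Z(s)=\sum_{j\le k}\widetilde P_j^s+\Big(1-\sum_{j\le k}\widetilde P_j\Big)^sZ^*(s),$$
where $Z^*$ is the continuation for the renormalized remaining weights. With positive probability all $k$ picks lie in $[1/(4k),1/(2k)]$. On this event the first sum is at least $k^{1-s}/4$, and the remaining weights are conditioned on a total in $[t/2,t]$. By (1) and (17), the conditional mean of $|Z^*(s)|$ is then bounded independently of $k$. Taking $k$ large gives $\Pr\{Z(s)>0\mid T=t\}>0$ for every $t$.

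In class (C), choose $a>0$ with $EQ(a)>0$. The variable $T^sZ(s)$ is the sum of two independent finite terms. One is the continued power sum of the points at most $a$, and the other is the ordinary power sum of the points above $a$. The latter is at least $a^sQ(a)$, which is unbounded. So the total is positive with positive probability.

*Proof of (iii).* For a summable positive sequence $w$, let $\mathcal R(w)$ be the set of $x>0$ such that, for some integer $M$, the inequality $|w_k/w_{k'}-x|\le Mw_k^2$ holds for infinitely many pairs $(k,k')$. This set is unchanged by reordering or rescaling $w$. It is also unchanged by deleting finitely many terms, because for given $x$ and $M$ a fixed index occurs in only finitely many such pairs.

The set $\mathcal R(w)$ has Lebesgue measure zero. To see this, normalize $\sum_kw_k=1$, fix $M$, and restrict to $x\le M$. A qualifying pair has $w_{k'}\ge w_k/(2M)$, so for each $k$ there are at most $2M/w_k$ choices of $k'$. The corresponding intervals of values of $x$ have total length at most $\sum_k(2M/w_k)(2Mw_k^2)=4M^2$. The Borel–Cantelli lemma applies, and we take the union over $M$.

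In class (G), condition on $T$ and $\widetilde P_1+\widetilde P_2$. The ratio $\widetilde P_1/\widetilde P_2$ then has a density and is independent of the renormalized remaining weights, which determine $\mathcal R(P)$. So this ratio lies outside $\mathcal R(P)$ almost surely. Given the weights, every ordered pair of distinct atoms has positive probability of being picked first. This proves (iii) for class (G).

In class (C), the Mecke formula shows that the expected number of ordered pairs of distinct points with ratio in $\mathcal R(P)$ equals
$$E\iint1\{z/z'\in\mathcal R(P)\}\,\rho(z)\rho(z')\,dz\,dz'=0.\qquad∎$$

**Proof of Theorem 2.** Equality of partition laws implies equality of the laws of the ranked weights. For a level-homogeneous tree, Lemma 2(i) allows us to apply Theorem 1(a), which contradicts Lemma 2(ii).

For a hierarchical tree, condition on $(F_l)$. For almost every value of this sequence, the weights sum to one and $D\in(0,\infty)$ with conditional probability one, and $\Delta^2(1+D)^{-\kappa}$ has finite conditional mean. The conditional tree is thus independent level-homogeneous with a regular power law. By Theorem 1(b), property (2) holds for some $i\ne j$ with conditional probability one. It then holds almost surely, contradicting Lemma 2(iii). ∎

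### 6.4 Proof of Theorem 3

Both inequalities involve finitely many partition probabilities and are preserved under limits. It suffices to treat a level-homogeneous tree. For (3) we may assume $p_n>0$.

Let $h(w)=\sum_{k=0}^{n-1}a_k(1-w)^k$. Differentiation shows that $w^{1-s}h(w)$ is the distribution function of $B\sim\mathrm{Beta}(1-s,n)$. The density of $-\log B$ is proportional to $e^{-(1-s)x}(1-e^{-x})^{n-1}$, which is log-concave. Its survival function $S$ is therefore log-concave with $S(0)=1$, so $S(x+x')\le S(x)S(x')$. Equivalently,
$$h(ww')\le h(w)h(w')\qquad(0<w,w'\le1).$$
The $\widetilde V_l$ are independent and $h$ is continuous on $[0,1]$, so
$$\log Eh(\widetilde P)\le\sum_l\log Eh(\widetilde V_l)\le\sum_l\sum_{k=1}^{n-1}a_kE(1-\widetilde V_l)^k.$$
Because each split is binary, for $V\sim F_l$ we have
$$E(1-\widetilde V_l)^k=E\{V(1-V)^k+(1-V)V^k\}=\varphi_l(k)-\varphi_l(k+1)\le\log\frac{\varphi_l(k)}{\varphi_l(k+1)}.$$
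The last step uses $0<\varphi_l(k+1)\le\varphi_l(k)\le1$. Summing over $l$ and using (8), with $K_0=0$, gives
$$\log\sum_{k=0}^{n-1}a_k\{E(K_{k+1})-E(K_k)\}\le\sum_{k=1}^{n-1}a_k\log\frac{p_k}{p_{k+1}}.$$
Summation by parts on both sides yields (3).

Finally, let $x_l=E\{U_l(1-U_l)\}$. Then $\varphi_l(3)=1-3x_l\le(1-2x_l)^{3/2}=\varphi_l(2)^{3/2}$. Multiplying over $l$ gives $p_3^2\le p_2^3$. ∎

### 6.5 Proof of Theorem 4

For $\Re z>1$, the series $\sum_{j\ge10}j^{-z}/\log j$ has derivative $-\zeta(z)+\sum_{j<10}j^{-z}$. Since $\zeta(z)-1/(z-1)$ is entire,
$$\sum_{j\ge10}\frac{j^{-z}}{\log j}=\log\frac1{z-1}+\text{an entire function}.\tag{18}$$

**Proof of part (a).** We may assume that the left side of (4) is finite. Let $A$ be any larger number. Put $q_k=a_{k-1}-a_k=sa_{k-1}/k$, so that
$$q_k\sim\frac{s\,k^{-1-s}}{\Gamma(1-s)}\qquad(k\to\infty),$$
uniformly for $s$ near $\alpha$. The weights $q_{k,n}$ are the law of the minimum of $n$ and a variable with law $(q_k)$. Both $E(K_k)$ and $\log(1/p_k)$ are nondecreasing in $k$. Monotone convergence in (3) therefore gives
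$$\log\sum_kq_kE(K_k)\le\sum_kq_k\log\frac1{p_k}.$$

Let $s\downarrow\alpha$. Since $E(K_k)\ge ck^\alpha$, the left side is at least $\log\{1/(s-\alpha)\}-C$. For large $k$ we have $\log(1/p_k)\le Ak^\alpha/\log k$. By (18), the right side is at most
$$\Big\{\frac{A\alpha}{\Gamma(1-\alpha)}+o(1)\Big\}\log\frac1{s-\alpha}.$$
Hence $A\ge\Gamma(1-\alpha)/\alpha$. ∎

**Proof of part (b).** Throughout, $j=l+10$. For $s>0$ we have $EU_l^s\le j^{-s/\alpha}+2^{-j}$. Thus $\sum_lEU_l^s<\infty$ for all $s>\alpha$, and $\mu$ is almost surely discrete.

*The probability of one cluster.* The quantities $1-\varphi_l(n)$ are at most $1/2$ and tend to zero as $l\to\infty$, uniformly in $n$. Their sum is
$$\sum_{j\ge10}\frac{1-(1-j^{-1/\alpha})^n}{\log j}+O(1).$$
The terms with $j\le n^\alpha/(\log n)^2$ contribute $o(n^\alpha/\log n)$. In the remaining terms put $j=n^\alpha x$. The numerator is at most $\min(1,x^{-1/\alpha})$, and $\log j\ge(\alpha/2)\log n$ for large $n$. By dominated convergence, the sum is asymptotic to
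$$\frac{n^\alpha}{\alpha\log n}\int_0^\infty\big(1-e^{-x^{-1/\alpha}}\big)\,dx=\frac{\Gamma(1-\alpha)}{\alpha}\,\frac{n^\alpha}{\log n}.$$
By the uniformity noted above, $\log(1/p_n)=-\sum_l\log\varphi_l(n)$ has the same asymptotics.

*The expected number of clusters.* Locally uniformly on $\Re s>\alpha/2$,
$$\varphi_l(s)=1+\frac{j^{-s/\alpha}}{\log j}+O(j^{-1/\alpha}).$$
The product over $l$ of $\varphi_l(s)\exp(-j^{-s/\alpha}/\log j)$ therefore converges there to an analytic function that is positive at $\alpha$. By (18), for each $l$ the function $(s-\alpha)\prod_{k\ge l}\varphi_k(s)$ extends analytically to $\Re s>\alpha/2$. Its value at $\alpha$ is $\alpha c_0/m_l(\alpha)$ for a constant $c_0>0$.

Let $P_i^{(l)}$ be the relative weights of a subtree rooted at level $l$, and let $N^{(l)}$ be their counting function. For $\Re s>\alpha$,
$$\int_0^\infty EN^{(l)}(e^{-t})\,e^{-st}dt=\frac1s\prod_{k\ge l}\varphi_k(s).$$
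We use the Wiener–Ikehara theorem (Korevaar, 2004, Chapter III). It states that a nonnegative nondecreasing function is asymptotic to $ce^{\alpha t}$ if its Laplace transform converges for $\Re s>\alpha$ and, after subtraction of $c/(s-\alpha)$, extends continuously to $\Re s\ge\alpha$. Hence
$$EN^{(l)}(x)\sim\frac{c_0}{m_l(\alpha)}\,x^{-\alpha}\qquad(x\to0).$$

For $w\in(0,1]$ define
$$e_{l,n}(w)=E\sum_i\{1-(1-wP_i^{(l)})^n\}=\int_0^1n(1-x)^{n-1}EN^{(l)}(x/w)\,dx,$$
and set $e_{l,n}(0)=0$. With $c_1=c_0\Gamma(1-\alpha)$, we obtain
$$n^{-\alpha}e_{l,n}(w)\to\frac{c_1w^\alpha}{m_l(\alpha)},\qquad e_{0,n}(w)\le C(nw)^\alpha.\tag{19}$$
In particular $n^{-\alpha}E(K_n)\to c_1$.

*Convergence in probability.* Each $e_{l,n}$ is nondecreasing and subadditive, and
$$e_{l,n}(w)=E\{e_{l+1,n}(wU_l)+e_{l+1,n}(w(1-U_l))\}\ge e_{l+1,n}(w).$$
The bound in (19) therefore holds for all $l$ with the same constant. It follows that
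$$0\le e_{l,n}(wu)+e_{l,n}(w(1-u))-e_{l,n}(w)\le C(nwu)^\alpha.\tag{20}$$

Let $\overline K_n=E(K_n\mid\mu)$. Then $E(\overline K_n\mid\mathcal F_l)=\sum_{|\varepsilon|=l}e_{l,n}(W_\varepsilon)$. The increment of this martingale from $l$ to $l+1$ is a sum of conditionally independent centered terms, one for each node. By (20), its variance is at most $Cn^{2\alpha}m_l(2\alpha)EU_l^{2\alpha}$. Since $m_l(2\alpha)$ is bounded,
$$\sup_n n^{-2\alpha}E\{\overline K_n-E(\overline K_n\mid\mathcal F_l)\}^2\le C\sum_{k\ge l}EU_k^{2\alpha}\longrightarrow0\qquad(l\to\infty).$$
For fixed $l$, (19) gives $n^{-\alpha}E(\overline K_n\mid\mathcal F_l)\to c_1Z_l(\alpha)/m_l(\alpha)$.

In (9) with $s=\alpha$ we have $\sum_kE\xi_k^2<\infty$, so $\sum_k\xi_k$ and $\sum_k\xi_k^2$ converge almost surely. As $\xi_k\ge-1/2$, the product $Z_l(\alpha)/m_l(\alpha)$ has a limit $M\in(0,\infty)$. Hence $n^{-\alpha}\overline K_n\to c_1M$ in probability.

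Given $\mu$, the indicators that distinct atoms are observed are negatively correlated, so $\operatorname{Var}(K_n\mid\mu)\le\overline K_n$. Thus $E(K_n-\overline K_n)^2=O(n^\alpha)$, and $n^{-\alpha}K_n\to c_1M$ in probability. ∎

### 6.6 Proof of Corollary 4.1

In class (G), $n^{-\alpha}K_n\to T^{-\alpha}>0$ almost surely (Pitman, 2003). By Fatou's lemma, $\liminf_n n^{-\alpha}E(K_n)>0$.

The function $t^{1+\alpha}f(t)$ is bounded. Using (16) and $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain, with $c$ independent of $n$ and $t$,
$$\Pr(K_n=1\mid T=t)=\int_0^1w^n\lambda(w)r(w)\,dw\ge c\int_0^t(1-z/t)^nf(z)\,dz\ge c\{e^{-(2n/t)^\alpha}-e^{-n}\}.$$
Fix $A>0$ and integrate over $t\ge t_n=(A\log n)^{1/\alpha}$. By (6), $\log\{1/\gamma[t_n,\infty)\}\le n^{o(1)}$, so
$$\log\frac1{p_n}\le\frac{2^\alpha n^\alpha}{A\log n}+n^{o(1)}.$$
Since $A$ is arbitrary, the left side of (4) is zero. By Theorem 4(a) the partition is not a tree limit, which is the first assertion.

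Finally, $\gamma$ has a polynomial tail for the Pitman–Yor process. For the normalized generalized gamma process it satisfies $\gamma[t,\infty)\ge e^{-Ct}$ for large $t$. Both satisfy (6). ∎
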